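\documentclass[11pt,oneside,a4paper]{article}
\usepackage[top=1in,bottom=1in,left=0.85in,right=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}

\title{Zero Violation without Slater's Condition in\\ Stochastic Linear Bandits with General Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic linear bandits with $K$ anytime constraints on expected cumulative costs, in the model of Liu, Li, Shi and Ying, where costs are arbitrary and are seen before the action is chosen. Known algorithms reach zero violation by tightening the constraints, which requires a Slater constant $\delta>0$. We show that neither tightening nor Slater's condition is needed if every round offers an action of nonpositive cost, such as doing nothing. A polynomial-time algorithm then satisfies all constraints, equalities included, \emph{exactly and from the first round}, with $\tilde{\mathcal O}(\sqrt T)$ regret on every instance. We also determine, up to universal constants, the minimax regret due to the constraints. If Slater's condition does hold, it is $\min\{T,\delta^{-1}\sqrt{T\log(1+\delta\sqrt K)}\}$, so for small $\delta$ the rate is $K^{1/4}\sqrt{T/\delta}$. The algorithm attains this rate without knowing $\delta$. If no margin is assumed and a violation $V\ll\sqrt T$ is tolerated, it is $\min\{T,\sqrt K\,T/V\}$. At the cost of one logarithmic factor, the violation can be kept below $V$ on every sample path.
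\end{abstract}

\section{Introduction}
A platform that learns how to assign patients, jobs or advertisements must usually respect fairness, balance or budget requirements while it learns. Liu, Li, Shi and Ying \cite{LLSY} proposed the following model. In round $t\in[T]$ the learner receives a random observation $Z(t)$, which consists of a context and of the costs of all actions. It determines, for each action $j\in[J]$, a feature vector $\phi_j(Z(t))\in\mathbb R^d$ and a cost vector $W_j(Z(t))\in[-1,1]^K$. The learner chooses $A(t)\in[J]$ and receives the reward $R(t)=r_{A(t)}(Z(t))+\eta(t)$. Here $r_j(Z)=\langle\theta_*,\phi_j(Z)\rangle$ and $\eta(t)$ is noise. Both $\theta_*$ and the law of $Z(t)$ are unknown, and the costs have no assumed structure. The problem is
\begin{align}
&\max\ \E\Big[\sum_{t=1}^T R(t)\Big]\label{eq:obj}\\
\text{subject to: }&\E\Big[\sum_{t=1}^\tau W^{(k)}_{A(t)}(Z(t))\Big]\le0,\qquad\forall\,\tau\in[T],\ k\in[K].\label{eq:cons}
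\end{align}

\subsection*{Zero violation and safe actions}
The pessimistic-optimistic algorithm of \cite{LLSY} assumes Slater's condition: some policy satisfies every constraint with a known margin $\delta>0$. Its regret is $\tilde{\mathcal O}((d+K^{3/4}/\delta)\sqrt\tau+K^3/\delta^3)$, and it satisfies \eqref{eq:cons} after $\tilde{\mathcal O}(K^4/\delta^2+K^3/\delta^4)$ rounds. This leaves three questions. Can \eqref{eq:cons} be met for all $\tau$? Is a margin needed at all? And, as asked in \cite{LLSY}, what is the right dependence on $K$, $d$ and $\delta$?

The second question matters because natural constraints often have no margin. The requirement that two groups receive equally many admissions is a pair of opposite inequalities, and any tightening of it is infeasible.

We answer these questions for problems with a \emph{safe action}, meaning an action whose costs are all nonpositive. Its costs may be exactly zero, as when a request is declined. It then creates no slack and cannot undo an earlier violation. So this assumption is much weaker than the strictly safe action of \cite{AAT,PGBJ}, and it does not imply Slater's condition.

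\subsection*{Main Contributions}
We give a polynomial-time algorithm whose regret is the unconstrained rate $\tilde{\mathcal O}(d\sqrt T)$ plus a separate term, which we call the price of the constraints.
\begin{itemize}[leftmargin=*]
\item \textbf{Exact feasibility without a margin.} The algorithm satisfies \eqref{eq:cons} for every $\tau\ge1$, and the price is $O(\sqrt T)$ on every instance. If the costs lie in a fixed finite set, the constant is uniform over all distributions.
\item \textbf{The sharp dependence on $K$ and $\delta$.} If Slater's condition holds, the same algorithm pays $O(\delta^{-1}\sqrt{T\log(1+\delta\sqrt K)})$, and we prove a matching lower bound. For $\delta\le K^{-1/2}$, the factor $K^{3/4}/\delta$ of \cite{LLSY} becomes $K^{1/4}/\sqrt\delta$.
\item \textbf{The sharp trade-off without a margin.} Uniformly over all instances, keeping the violation below $V\ll\sqrt T$ has price $\Theta(\min\{T,\sqrt K\,T/V\})$. With one more logarithmic factor, the violation bound holds with probability one.
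\end{itemize}
We also show that the first result is false without a safe action. Our algorithm solves a convex program in each round, so it is slower than that of \cite{LLSY}.

\subsection*{Related Work}
To our knowledge, earlier bandit algorithms with zero violation for general unknown constraints all rely on strict feasibility; see \cite{AAT,PGBJ,LLSY,SZSF,CGLS}. Without it, $\tilde{\mathcal O}(\sqrt T)$ regret together with $\tilde{\mathcal O}(\sqrt T)$ violation has been obtained for contextual bandits \cite{GZL,SS,BY} and for online convex optimization \cite{YLL}. Those papers observe costs only after acting, which is a harder setting. With noisy constraint values, $O(\sqrt T)$ violation can force linear regret \cite{Agg}. Costs observed in advance and a zero-cost action are standard in online allocation. There, \cite{FPW} treats a return-on-spend constraint, and \cite{CSCM} treats general constraints with violation $\tilde{\mathcal O}(K^2\sqrt T/\delta)$. For packing constraints, a rate of $\tilde{\mathcal O}(\sqrt{T/\delta})$ is classical \cite{BKS,KRTV}. It relies on costs being at least $-\delta$, and our lower bound shows that signed costs add a factor of $K^{1/4}$.

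We build on several known ideas. Solving a linear program over all requests seen so far, the current one included, is due to Kesselheim et al.\ \cite{KRTV}. The same symmetry underlies conformal risk control \cite{ABFLS}, and reverse martingales were applied to symmetric rules in \cite{ACSZ}. We explore with the log-determinant barrier of \cite{FGMZ}, in doubling epochs as in \cite{SX}, and we use localization in the style of \cite{BBM}. Our sample-path result adapts the self-balancing walk of \cite{ALS}. Smirnov and Vershynin \cite{SV} confine a symmetric random walk to a cube by discarding steps, which is the closest analogue of our trade-off. Our steps are neither symmetric nor independent.

\noindent\textbf{Notation.} $C$ denotes a positive universal constant that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $(\cdot)^\dag$ for the transpose, $\|x\|_\Sigma=\sqrt{x^\dag\Sigma x}$, and $\one$ for the all-ones vector. Vector inequalities are coordinatewise, and $\preceq$ is the semidefinite order.

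\section{An Exchangeable Re-solving Algorithm}
We first describe the idea and then state the algorithm. A \emph{policy} maps an observation $Z$ to a probability vector $x(Z)$ on $[J]$. If everything were known, we would solve
\begin{equation}\label{eq:fluid}
\OPT=\max_x\ \E\Big[\sum_jx_j(Z)r_j(Z)\Big]\quad\text{s.t.}\quad\E\Big[\sum_jx_j(Z)W_j(Z)\Big]\le0.
\end{equation}
Given observations $Z_1,\dots,Z_i$, a \emph{plan} $x=(x_{s,j})$ assigns a probability vector on $[J]$ to each of them. For a scalar or vector quantity $g_j(Z)$, we write
\[
g(x)=\frac1i\sum_{s\le i}\sum_jx_{s,j}\,g_j(Z_s).
\]
This defines, for example, $r(x)$ and $W(x)$. The safe action guarantees that some plan has $W(x)\le0$. Suppose we choose such a plan without looking at the order of the observations, and follow it on the newest one. The newest observation is equally likely to be any of the $i$, so its expected cost is $W(x)\le0$. There is no estimation error for pessimism to cover.

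The difficulty is to learn $\theta_*$ without breaking this symmetry, since a reward estimate updated in every round depends on the order. We therefore freeze the estimate within epochs. An optimistic frozen estimate could waste a whole epoch, so we use a lower confidence bound and add a symmetric exploration bonus.

The algorithm takes the horizon $T$, a bound $m\ge\|\theta_*\|$, and a tolerance $\sigma\ge0$. The choice for problem \eqref{eq:obj}--\eqref{eq:cons} is $\sigma=0$.

\vspace{0.1in}\hrule\vspace{0.1in}
\noindent\textbf{An Exchangeable Re-solving Algorithm}
\vspace{0.1in}\hrule\vspace{0.1in}
\noindent\textbf{Initialization:} $L=1+\log((1+m)dT)$ and $\beta=m+\sqrt{2\log T+d\log(1+T/d)}$.

\noindent For $n=1,2,4,\dots$, \emph{epoch $n$} consists of rounds $n,\dots,2n-1$. At its start, set $\gamma=\beta\sqrt{L/(dn)}$. With $\phi(t)=\phi_{A(t)}(Z(t))$, compute
\[
\Sigma_n=I+\sum_{t<n}\phi(t)\phi(t)^\dag,\qquad\hat\theta_n=\Sigma_n^{-1}\sum_{t<n}\phi(t)R(t).
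\]
Let $\ell_j(Z)$ be $\langle\hat\theta_n,\phi_j(Z)\rangle-\beta\|\phi_j(Z)\|_{\Sigma_n^{-1}}$, clipped to $[0,1]$. In step $i=1,\dots,n$ of the epoch:
\begin{itemize}[leftmargin=*]
\item \textbf{Shuffle:} Observe $Z_i=Z(n+i-1)$ and attach an independent uniform label in $[0,1]$ to it. Let $B_i$ be the list of $Z_1,\dots,Z_i$ sorted by label.
\item \textbf{Re-solve:} Let $\mathcal X_i$ be the set of plans with $W(x)\le(\sigma/\sqrt i)\one$, and let
\[
M(x)=\frac1nI+\frac1i\sum_{s\le i}\sum_jx_{s,j}\,\phi_j(Z_s)\phi_j(Z_s)^\dag.
\]
Run a deterministic solver on $B_i$ to find $x^i\in\mathcal X_i$ such that
\begin{equation}\label{eq:foc}
\ell(x)+\gamma\tr\big(M(x^i)^{-1}M(x)\big)\le\ell(x^i)+2\gamma d\qquad\forall x\in\mathcal X_i.
\end{equation}
\item \textbf{Act:} Draw $A_i$ from the probability vector that $x^i$ assigns to $Z_i$, and play it.
\end{itemize}
\hrule\vspace{0.1in}

Condition \eqref{eq:foc} says that $x^i$ has Frank--Wolfe gap at most $\gamma d$ for the concave objective $\ell(x)+\gamma\log\det M(x)$. An exact maximizer has gap zero. Since $M(x)\succeq I/n$, the curvature constant is $O(\gamma n^2)$. The Frank--Wolfe method therefore finds $x^i$ after solving $O(n^2)$ linear programs over $\mathcal X_i$ \cite{Jag}.

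\section{Main Results: Regret and Constraint Violation Bounds}
We state the assumptions first, then the upper bounds and the matching lower bounds, and finally a sample-path guarantee.

\subsection{Baselines and Assumptions}
\noindent\textbf{Regret baseline:} We compare with an optimal policy $x^*$ of \eqref{eq:fluid}. It may use the observed costs as well as the context, so $\OPT$ is at least the baseline of \cite{LLSY}.

\begin{assumption}\label{as:iid}
Each $Z(t)$ has the same law and is independent of everything before round $t$. The costs satisfy $W_j(Z)\in[-1,1]^K$.
\end{assumption}
\begin{assumption}
We have $r_j(Z)\in[0,1]$, $\|\phi_j(Z)\|\le1$ and $\|\theta_*\|\le m$. Given everything up to and including the choice of $A(t)$, the noise $\eta(t)$ is centered and $1$-sub-Gaussian.
\end{assumption}
\begin{assumption}[Safe action]\label{as:safe}
There is a policy $x^0$ with $\sum_jx^0_j(Z)W_j(Z)\le0$ almost surely.
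\end{assumption}

We say that an instance \emph{has margin} $\delta\in(0,1]$ if some policy $x^{\rm in}$ has expected cost at most $-\delta\one$. This is Slater's condition, and we assume it only where we say so.

\subsection{Regret and Constraint Violation Bounds}
Define
\[
\mathcal R(\tau)=\tau\,\OPT-\E\Big[\sum_{t\le\tau}R(t)\Big],\qquad
\mathcal V(\tau)=\max_k\Big(\E\Big[\sum_{t\le\tau}W^{(k)}_{A(t)}(Z(t))\Big]\Big)^+.
\]
The violation in \cite{LLSY} has a sum over $k$ in place of the maximum. The two vanish together. With $Y^*=\sum_jx_j^*(Z)W_j(Z)$, let $\kappa$ be the least number such that
\[
\big(\E\langle\lambda,Y^*\rangle^2\big)^{1/2}\le\kappa\,\E|\langle\lambda,Y^*\rangle|\qquad\forall\lambda\in\mathbb R^K.
\]
It is finite for \emph{every} instance, because all norms on a finite-dimensional space are equivalent.

\begin{theorem}\label{thm:main}
Let $\Lambda_0=(d+m\sqrt d)L$. Under Assumptions \ref{as:iid}--\ref{as:safe}, the algorithm satisfies, for all $\tau\in[T]$,
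\[
\mathcal R(\tau)\le C(\Lambda_0+\Lambda)\sqrt\tau,\qquad\mathcal V(\tau)\le7\sigma\sqrt\tau.
\]
In particular, $\sigma=0$ gives zero violation in every round. The number $\Lambda$ obeys all of the following bounds.
\begin{enumerate}[label=(\alph*)]
\item On every instance, $\Lambda\le8\kappa\sqrt K$.
\item If all cost vectors lie in a finite set $\mathcal W$, then $\Lambda$ is at most a constant that depends only on $\mathcal W$.
\item If the instance has margin $\delta$, then $\Lambda\le C\delta^{-1}\sqrt{\log(1+\delta\sqrt K)}$.
\item If $\sigma>0$, then $\Lambda\le C\sqrt K/\sigma$ on every instance.
\end{enumerate}
\end{theorem}

\noindent\textbf{Dependence on Slater's constant.} Parts (a), (b) and (d) do not involve $\delta$ and apply to equality constraints. Part (b) covers, for example, balance requirements with costs in $\{-1,0,1\}$. The bound in (c) is of order $K^{1/4}/\sqrt\delta$ when $\delta\sqrt K\le1$, and it is always $O(\sqrt{\log(2K)}/\delta)$. No part depends on the number of contexts or actions.

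\noindent\textbf{Sharpness of the bound.} For constant $m$ and large $J$, the term $\Lambda_0\sqrt T$ is optimal up to logarithms even without constraints \cite[Chapter 24]{LS}. The next theorem shows that (c) and (d) are optimal up to universal constants. This is so even if the rewards are known and the constraints are checked only at time $T$.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $0<\delta\le1/48$ and $T\ge1$. There is a finite family of instances with margin $\delta$, known rewards, $d=1$, and two actions, one of which has zero cost, such that every learner satisfies
\[
\mathcal V(T)+6\delta\,\mathcal R(T)\ge\frac1C\min\Big\{\delta T,\ \sqrt{T\log(1+\delta\sqrt K)}\Big\}
\]
on at least one of them.
\end{theorem}

Taking $\mathcal V(T)=0$ matches (c). Letting $\delta\to0$ shows that the constant in (a) has to depend on the instance. The following consequence matches (d) with $\sigma=V/(7\sqrt T)$.

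\begin{corollary}\label{cor:front}
Let $K\ge2$ and $0<V\le\sqrt T/C$. If a learner has $\mathcal V(T)\le V$ on all instances with a safe action, then $\mathcal R(T)\ge C^{-1}\min\{T,\sqrt K\,T/V\}$ on one of them.
\end{corollary}
Both results are proved in Appendix \ref{app:lower}.

\subsection{A Sample-Path Bound on Constraint Violation}
Constraint \eqref{eq:cons} concerns expectations, and the realized cost can still fluctuate on the scale $\sqrt\tau$. These fluctuations can be removed by occasionally replacing the chosen action with the safe one.

\begin{theorem}\label{thm:path}
Suppose Assumptions \ref{as:iid}--\ref{as:safe} hold with a deterministic policy $x^0$, and let $\sigma>0$. The algorithm, combined with the filter in Appendix \ref{app:path}, satisfies with probability one
\[
\sum_{t\le\tau}W^{(k)}_{A(t)}(Z(t))\le14\sigma\sqrt\tau\qquad\forall\,\tau\in[T],\ k\in[K].
\]
Its regret is $\mathcal R(\tau)\le C\big(\Lambda_0+\sqrt K\log(2KT)/\sigma\big)\sqrt\tau$.
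\end{theorem}
Corollary \ref{cor:front} shows that the second term is optimal up to its logarithm for small $\sigma$, as long as it is below the trivial bound.

\section{Proof of Theorem \ref{thm:main}}
The proof compares $x^i$ with the feasible plan closest to $x^*$. Define the \emph{repair number}
\begin{equation}\label{eq:repair}
D_i=\min_{x\in\mathcal X_i}\sum_{s\le i}\sum_j\big(x^*_j(Z_s)-x_{s,j}\big)^+,\qquad\text{and let}\qquad\Lambda=\sup_{i\ge1}\frac{\E[D_i]}{\sqrt i}.
\end{equation}
Thus $D_i$ counts the decisions of $x^*$ that must be changed to make the sample feasible.

Here is why it is small. Any round can be made safe by changing one decision, so a dual price $\lambda$ gains nothing by charging a round more than $1$. Since $\E Y^*\le0$, this confines the relevant prices to the set $\E|\langle\lambda,Y^*\rangle|=O(1)$. That bound replaces the bound $\|\lambda\|_1\le1/\delta$ which Slater's condition would give. When both are available, the price is the width of the intersection of the two sets, and this is the source of $K^{1/4}$.

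We begin with the symmetry. Fix an epoch $n$ and let $\mathcal H$ be the history before it. If the horizon cuts the epoch short, imagine that it runs to its end. Regard the labels as part of the observations, and let $\mathcal G_i$ be generated by $\mathcal H$, $B_i$ and $(Z_s,A_s)_{i<s\le n}$. Then $\mathcal G_n\subseteq\dots\subseteq\mathcal G_0$. The plan $x^i$ is $\mathcal G_i$-measurable, and $(Z_i,A_i)$ is $\mathcal G_{i-1}$-measurable.

\begin{lemma}\label{lem:exch}
For every bounded $g$, we have $\E[g_{A_i}(Z_i)\mid\mathcal G_i]=g(x^i)$.
\end{lemma}
\begin{proof}
Given $\mathcal H$ and $B_i$, the observation $Z_i$ is a uniformly random entry of $B_i$, and $A_i$ is drawn from the corresponding row of $x^i$. Rewards are not used within the epoch. Hence the later pairs $(Z_s,A_s)$ are functions of $\mathcal H$, $B_i$ and fresh randomness, and conditioning on them changes nothing.
\end{proof}

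\subsection{Regret Bound}
In step $i$ of epoch $n$, let $y^i$ attain the minimum in \eqref{eq:repair}, and regard $x^*$ as the plan $(x^*(Z_s))_{s\le i}$. Then $\E[r(x^*)]=\OPT$. By Lemma \ref{lem:exch}, the regret of this step is the expectation of
\begin{equation}\label{eq:decomp}
r(x^*)-r(x^i)=\underbrace{r(x^*)-\ell(x^*)}_{\text{uncertainty of }x^*}+\underbrace{\ell(x^*)-\ell(y^i)}_{\text{repair}}+\underbrace{\ell(y^i)-\ell(x^i)}_{\text{exploration}}+\underbrace{\ell(x^i)-r(x^i)}_{\text{underestimation}}.
\end{equation}
Define
\[
G_{n,i}=\ell(x^i)-\ell(y^i)+2\gamma d,\quad u_n(\phi)=\min\{1,2\beta\|\phi\|_{\Sigma_n^{-1}}\},\quad U_n=\E\Big[\sum_jx_j^*(Z)u_n(\phi_j(Z))\Big],
\]
where $Z$ is an independent observation. By \eqref{eq:foc}, $G_{n,i}\ge0$. The next two lemmas are proved in Appendices \ref{app:repair} and \ref{app:explore}.

\begin{lemma}\label{lem:repair}
The number $\Lambda$ in \eqref{eq:repair} satisfies (a)--(d) of Theorem \ref{thm:main}.
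\end{lemma}
\begin{lemma}\label{lem:explore}
If $2n\le T$, then $2nU_{2n}\le\sum_{i\le n}\E[G_{n,i}]+C(\Lambda_0+\Lambda)\sqrt n$.
\end{lemma}

By \cite[Theorem 2]{APS}, with probability at least $1-1/T$ we have $\|\hat\theta_n-\theta_*\|_{\Sigma_n}\le\beta$ for all $n\le T$. On this event, $0\le r_j(Z)-\ell_j(Z)\le u_n(\phi_j(Z))$. The repair term is at most $D_i/i$ because $0\le\ell\le1$. The expectation of \eqref{eq:decomp} is therefore at most
\[
U_n+\Lambda/\sqrt i+2\gamma d-\E[G_{n,i}]+2/T.
\]
Since $\beta\le m+\sqrt{3dL}$, we have $\gamma dn\le2\Lambda_0\sqrt n$. We sum over the first $\tau$ rounds and discard the terms $-\E[G_{n,i}]$ of the last epoch. With $n$ ranging over powers of two,
\[
\mathcal R(\tau)\le2+U_1+\sum_{n\le\tau}(2\Lambda+4\Lambda_0)\sqrt n+\sum_{2n\le\tau}\Big(2nU_{2n}-\sum_{i\le n}\E[G_{n,i}]\Big).
\]
Lemma \ref{lem:explore} and $\sum_{n\le\tau}\sqrt n\le3.5\sqrt\tau$ give $\mathcal R(\tau)\le C(\Lambda_0+\Lambda)\sqrt\tau$.

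\subsection{Constraint Violation Bound}
By Lemma \ref{lem:exch}, the expected cost of step $i$ is $\E[W(x^i)]\le(\sigma/\sqrt i)\one$. Any initial part of epoch $n$ thus contributes at most $2\sigma\sqrt n$ to each constraint. Summing over epochs gives $\mathcal V(\tau)\le7\sigma\sqrt\tau$. \hfill$\square$

\section{Conclusions and Extensions}
When costs are seen before acting, a safe action suffices to meet anytime cumulative constraints exactly, and the minimax price of doing so is given by Theorems \ref{thm:main} and \ref{thm:lower}. We do not know whether the same guarantees are possible with the per-round running time of \cite{LLSY}. We close with what happens when Assumption \ref{as:safe} fails.

\noindent\textbf{No safe action.} If even one possible context lacks a safe action, a learner that is exactly feasible for all positive margins can be forced to have linear regret. The proof is in Appendix \ref{app:nec}.

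\begin{proposition}\label{prop:nec}
Let $\mathcal Z$ be a finite set of observations. Suppose that at some $z_0\in\mathcal Z$ no mixture of actions has nonpositive cost. Let $P$ be a law on $\mathcal Z$ with a positive margin. Suppose that $W_{j_1}(z_1)>W_{j_2}(z_1)$ in every coordinate, for some $z_1$ with $P(z_1)>0$ and some actions $j_1,j_2$. Give reward $1$ to $(z_1,j_1)$ and reward $0$ to all other pairs. Then $\OPT>0$ under $P$. However, a learner with $\mathcal V(T)=0$ for all laws on $\mathcal Z$ with a positive margin earns nothing under $P$.
\end{proposition}

\appendix

\section{Proof of Lemma \ref{lem:repair}}\label{app:repair}
In this appendix $n$ is an arbitrary sample size, and $\varepsilon_1,\dots,\varepsilon_n$ are independent uniform signs. We use symmetrization and contraction \cite[Chapter 11]{BLM} in the following form. For i.i.d.\ $Y_s$, a class of functions $f$, and a $1$-Lipschitz function $\psi$,
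\begin{equation}\label{eq:sym}
\E\sup_f\sum_{s\le n}\big(\psi(f(Y_s))-\E\psi(f(Y_1))\big)\le2\,\E\sup_f\sum_{s\le n}\varepsilon_sf(Y_s).
\end{equation}

\subsection{A local width bound}
\begin{lemma}\label{lem:width}
Let $y_1,\dots,y_n\in[-1,1]^K$. Let $F=\{(\langle\lambda,y_s\rangle)_{s\le n}:\|\lambda\|_1\le1\}$ and $F_b=\{f\in F:\|f\|_1\le b\}$. For a universal constant $C_1$,
\[
\E\sup_{f\in F_b}\langle\varepsilon,f\rangle\le\omega(b):=C_1\sqrt{n\log(1+b\sqrt K/n)}.
\]
\end{lemma}
\begin{proof}
We may assume $0<b\le n$. It suffices to bound the Gaussian width $w(F_b)=\E\sup_{f\in F_b}\langle g,f\rangle$, where $g$ is standard Gaussian, since the left side is at most $\sqrt{\pi/2}\,w(F_b)$.

\emph{Chaining.} The set $F$ is the absolutely convex hull of $K$ vectors in $[-1,1]^n$. By the Maurey--Carl entropy bound \cite{Carl} in the type-2 space $\ell_4$, for $1\le k\le K$ it is covered by $2^k$ balls of $\ell_4$-radius $Cn^{1/4}\sqrt{\log(1+K/k)/k}$. The same holds for $k>K$, by refining the cover for $k=K$ with the volumetric bound in the span of $F$.

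H\"older's inequality gives $\|f\|\le\|f\|_1^{1/3}\|f\|_4^{2/3}$. So $F_b$ splits into $2^k$ sets of Euclidean diameter at most $Cb^{1/3}n^{1/6}(\log(1+K/k)/k)^{1/3}$. Let $S\subseteq F_b$ have at most $2^{k_0}$ points, where $1\le k_0\le\infty$. Dudley's inequality yields
\begin{equation}\label{eq:dudley}
w(S)\le Cb^{1/3}n^{1/6}\sum_{k\in\{1,2,4,\dots\},\ k\le k_0}k^{1/6}\log^{1/3}(1+K/k).
\end{equation}
The sum is at most $Ck_0^{1/6}\log^{1/3}(2+K/k_0)$. It is also at most $CK^{1/6}$ for $k_0=\infty$. Hence, for all $n$ and $b$,
\begin{equation}\label{eq:crude}
w(F_b)\le Cb^{1/3}(nK)^{1/6}.
\end{equation}

\emph{The case $b\sqrt K\le n$.} We reduce the number of coordinates before using \eqref{eq:crude}. Let $\Pi$ be the orthogonal projection onto the span of $F$, and let $a=K^{1/4}/\sqrt b$. Define $H(g)\in\mathbb R^n$ by
\[
H(g)_s=\mathrm{sign}((\Pi g)_s)\,(|(\Pi g)_s|-a)^+ .
\]
For $f\in F_b$ we have $\langle g,f\rangle=\langle\Pi g,f\rangle\le ab+\langle H(g),f\rangle$. The map $H$ is Lipschitz and odd, so $\E H(g)=0$. Its Jacobian is almost everywhere $E_{\mathcal I}\Pi$, where $E_{\mathcal I}$ is the coordinate projection onto $\mathcal I=\{s:|(\Pi g)_s|>a\}$. Moreover, $\E|\mathcal I|\le\E\|\Pi g\|^2/a^2\le K/a^2$.

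The Maurey--Pisier inequality \cite[Theorem 2.2]{Pis} states that $\E\Phi(H(g)-\E H(g))\le\E\Phi(\frac\pi2\nabla H(g)g')$ for convex $\Phi$, where $g'$ is an independent copy of $g$. Take $\Phi(z)=\sup_{f\in F_b}\langle z,f\rangle$. Since $\Pi g'=\E[g'\mid\Pi g']$, Jensen's inequality gives
\[
\E\Phi(H(g))\le\tfrac\pi2\E\Phi(E_{\mathcal I}\Pi g')\le\tfrac\pi2\E\Phi(E_{\mathcal I}g')\le Cb^{1/3}\,\E(|\mathcal I|K)^{1/6}.
\]
The last step is \eqref{eq:crude} for the vectors $(y_s)_{s\in\mathcal I}$, conditionally on $g$. Therefore
\[
w(F_b)\le ab+C(bK/a)^{1/3}\le CK^{1/4}\sqrt b,
\]
which is the claim in this case.

\emph{The case $b\sqrt K>n$.} Put $h=b/n$, $p=\lceil h^{-2}\rceil\le K$ and $L_0=\log(1+h\sqrt K)\ge\log2$. Each $f\in F_b$ is the mean of a random vector that is either zero or plus or minus one of the $K$ generators of $F$. Let $\tilde f$ be the average of $p$ independent copies of this vector. Then $\E\|\tilde f\|_1\le b+n/\sqrt p\le2b$.

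Let $S\subseteq F_b$ consist of the points $\tilde f/\max\{1,\|\tilde f\|_1/b\}$ over all possible averages $\tilde f$. It contains $0$, so for every $g$,
\[
\langle g,f\rangle=\E_{\tilde f}\langle g,\tilde f\rangle\le\E\big[1+\|\tilde f\|_1/b\big]\max_{f'\in S}\langle g,f'\rangle\le3\max_{f'\in S}\langle g,f'\rangle.
\]
Also $|S|\le\binom{2K+p}{p}\le2^{k_0}$ with $k_0=Ch^{-2}L_0$. Now \eqref{eq:dudley} gives
\[
w(F_b)\le3w(S)\le C(hn)^{1/3}n^{1/6}(h^{-2}L_0)^{1/6}L_0^{1/3}=C\sqrt{nL_0}.\qedhere
\]
\end{proof}

\subsection{A dual bound on the repair number}
Let $x$ be a policy and $Y_s=\sum_jx_j(Z_s)W_j(Z_s)$. Suppose $\E Y_1\le-\mu\one$ with $\mu\ge0$, and let $0\le v\le\sigma\sqrt n$. Write $f_\lambda(y)=\langle\lambda,y\rangle$ and $\psi(z)=\min\{z,1\}$. Define
\[
D'=\min\Big\{\sum_s\alpha_s:\ \alpha\in[0,1]^n,\ \sum_s(1-\alpha_s)Y_s\le v\one\Big\}.
\]
For any feasible $\alpha$, the plan with rows $(1-\alpha_s)x(Z_s)+\alpha_sx^0(Z_s)$ lies in $\mathcal X_n$. For $h\ge0$, let
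\[
\mathcal B=\{\lambda\ge0:\ \E|f_\lambda(Y_1)|\le4,\ h\|\lambda\|_1\le1\},\qquad
\Gamma=\sup_{\lambda\in\mathcal B}\sum_s\big(\psi(f_\lambda(Y_s))-\E\psi(f_\lambda(Y_1))\big).
\]

\begin{lemma}\label{lem:dual}
If $\Gamma\le n$ and $h\Gamma\le n\mu+v$, then $D'\le\Gamma$.
\end{lemma}
\begin{proof}
The program is feasible, with $\alpha=\one$. Linear programming duality gives $D'=\max_{\lambda\ge0}\Psi(\lambda)$, where
\[
\Psi(\lambda)=\sum_s\psi(f_\lambda(Y_s))-v\|\lambda\|_1.
\]
The function $\Psi$ is concave and $\Psi(0)=0$. Its mean $\bar\Psi$ satisfies $\bar\Psi(\lambda)\le-(n\mu+v)\|\lambda\|_1\le0$. Thus $\Psi\le\bar\Psi+\Gamma\le\Gamma$ on $\mathcal B$.

Any other $\lambda\ge0$ equals $t\lambda_0$, where $t>1$ and $\lambda_0\in\mathcal B$ makes one of the two defining inequalities tight. If $h\|\lambda_0\|_1=1$, then $\bar\Psi(\lambda_0)\le-(n\mu+v)/h\le-\Gamma$. If $\E|f_{\lambda_0}(Y_1)|=4$, then the negative part of $f_{\lambda_0}(Y_1)$ has mean at least $2$, so $\bar\Psi(\lambda_0)\le n(1-2)\le-\Gamma$. In both cases $\Psi(\lambda_0)\le0$. Concavity gives $\Psi(\lambda)\le t\Psi(\lambda_0)\le0\le\Gamma$.
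\end{proof}

\subsection{Establishing (a)--(d)}
\noindent\textbf{Part (a).} Take $x=x^*$ and $h=\mu=v=0$. Since $D'\le n$ always, Lemma \ref{lem:dual} gives $D_n\le D'\le\Gamma$. The functions $f_\lambda$ with $\lambda\in\mathcal B$ lie in an $L_2$-ball of radius $4\kappa$ in a space of dimension at most $K$. Expanding in an orthonormal basis, \eqref{eq:sym} and the Cauchy--Schwarz inequality give $\E\Gamma\le8\kappa\sqrt{Kn}$.

\noindent\textbf{Part (b).} For $w\in\mathcal W$, let $N_w=\sum_s\sum_{j:W_j(Z_s)=w}x^*_j(Z_s)$. Consider the system
\[
0\le z\le N,\qquad\sum_wz_ww\le0.
\]
It has the solution $z=0$, and $\E N$ satisfies all of its inequalities except possibly $z\le N$. By Hoffman's bound \cite{Hof}, there is a solution with $\|z-\E N\|_1\le H_{\mathcal W}\|N-\E N\|_1$. The constant $H_{\mathcal W}$ depends only on the coefficient matrix, and hence only on $\mathcal W$.

Keep a fraction $z_w/N_w$ of the mass that $x^*$ puts on actions of cost $w$, and move the rest to $x^0$. The resulting plan is feasible, so $D_n\le\|N-z\|_1\le(1+H_{\mathcal W})\|N-\E N\|_1$. Since $\mathrm{Var}(N_w)\le\E N_w$, we get $\E D_n\le(1+H_{\mathcal W})\sqrt{|\mathcal W|n}$.

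\noindent\textbf{Parts (c) and (d).} For (c), take $v=0$. For (d), take $v=\sigma\sqrt n$, $\delta=0$ and $x^{\rm in}=x^*$. Given $\rho\in(0,1]$, let
\[
x=(1-\rho)x^*+\rho x^{\rm in},\qquad\mu=\rho\delta,\qquad h=\delta+\frac{v}{\rho n}>0.
\]
Then $D_n\le\rho n+D'$. By Lemma \ref{lem:dual}, $\Gamma\le\rho n$ implies $D_n\le2\rho n$. We claim that
\begin{equation}\label{eq:tail}
64\,\omega(hn)\le\rho hn\quad\Longrightarrow\quad\Prob(D_n>2\rho n)\le\exp(-\rho^2hn/20).
\end{equation}

To prove this, let $\mathfrak R=\E\sup_{\lambda\in h\mathcal B}\sum_s\varepsilon_sf_\lambda(Y_s)$ and $\hat b=\sup_{\lambda\in h\mathcal B}\sum_s|f_\lambda(Y_s)|$. By \eqref{eq:sym}, $\E\hat b\le4hn+2\mathfrak R$. The function $\omega$ is concave and increasing with $\omega(0)=0$. Applying Lemma \ref{lem:width} conditionally on the sample gives
\[
\mathfrak R\le\omega(\E\hat b)\le\Big(4+\frac{2\mathfrak R}{hn}\Big)\omega(hn)\le\frac{\rho hn}{16}+\frac{\mathfrak R}{32}.
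\]
Hence $\mathfrak R\le\rho hn/8$, and \eqref{eq:sym} gives $\E\Gamma\le2\mathfrak R/h\le\rho n/4$.

For $\lambda\in\mathcal B$ we have $|f_\lambda|\le1/h$ and $\E f_\lambda^2\le4/h$. So the summands of $\Gamma$ are bounded by $2/h$ and have variance at most $4/h$. Bousquet's inequality \cite[Theorem 12.5]{BLM} then reads
\[
\Prob(\Gamma\ge\E\Gamma+z)\le\exp\Big(-\frac{hz^2}{8n+8\E\Gamma+4z/3}\Big).
\]
Taking $z=3\rho n/4$ proves \eqref{eq:tail}.

Finally, we integrate, using $\E D_n=2n\int_0^1\Prob(D_n>2\rho n)\,d\rho$. In case (c), $h=\delta$, and \eqref{eq:tail} applies when $\rho\ge64\,\omega(\delta n)/(\delta n)$. Since $\log(1+\delta\sqrt K)\ge\delta/2$,
\[
\E D_n\le\frac{128\,\omega(\delta n)}{\delta}+C\sqrt{\frac n\delta}\le\frac C\delta\sqrt{n\log(1+\delta\sqrt K)}.
\]
In case (d), $\rho^2hn=\rho v$ and $\omega(hn)^2\le C_1^2hn\sqrt K$. So \eqref{eq:tail} applies when $\rho v\ge(64C_1)^2\sqrt K$, and $\E D_n\le Cn\sqrt K/v=C\sqrt{Kn}/\sigma$. \hfill$\square$

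\section{Proof of Lemma \ref{lem:explore}}\label{app:explore}
Write $M_i=M(x^i)$ and $q_i(\phi)=\min\{1,\frac\gamma4\|\phi\|^2_{M_i^{-1}}\}$.

\emph{Step 1: each plan covers $x^*$.} Apply \eqref{eq:foc} with $x=y^i$. Since $0\le q_i\le1$,
\[
\frac1i\sum_{s\le i}\sum_jx_j^*(Z_s)\,q_i(\phi_j(Z_s))\le\frac{G_{n,i}}4+\frac{D_i}i.
\]
Consider the $[0,1]$-valued functions $Z\mapsto\sum_jx_j^*(Z)\min\{1,\|\phi_j(Z)\|_N^2\}$, indexed by matrices $0\preceq N\preceq(\gamma n/4)I$. They are $1$-Lipschitz in $N$ for the operator norm. The index set contains $\frac\gamma4M_i^{-1}$ and has a $(1/n)$-net of size at most $(1+\gamma n^2)^{d^2}\le\exp(Cd^2L)$. By Hoeffding's maximal inequality, the expected largest gap between population and sample means over this class is at most $Cd\sqrt{L/i}$. So for an independent $Z$,
\begin{equation}\label{eq:cover}
\E\Big[\sum_jx_j^*(Z)\,q_i(\phi_j(Z))\Big]\le\frac{\E[G_{n,i}]}4+\frac{\Lambda+Cd\sqrt L}{\sqrt i}.
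\end{equation}

\emph{Step 2: the data cover the plans.} Let $0\preceq X_i\preceq I$ be a finite adapted sequence of $d\times d$ matrices with conditional means $\bar X_i$. We have $e^{-X_i}\preceq I-X_i/2$, so the logarithm of the conditional mean of $e^{-X_i}$ is at most $-\bar X_i/2$. By Lieb's theorem, $\tr\exp(\sum_i(\bar X_i/2-X_i))$ is then a supermartingale \cite{Tro}. Markov's inequality gives, with probability at least $1-1/T$,
\begin{equation}\label{eq:chernoff}
\sum_i\bar X_i\preceq2\sum_iX_i+2\log(dT)I.
\end{equation}
Apply this to $X_i=\phi_{A_i}(Z_i)\phi_{A_i}(Z_i)^\dag$ in the reverse order $i=n,\dots,1$. Lemma \ref{lem:exch} gives $\bar X_i=M_i-I/n$. Hence, with probability at least $1-1/T$,
\begin{equation}\label{eq:design}
\sum_{i\le n}M_i\preceq10L\,\Sigma_{2n}.
\end{equation}
The constant $2$ would suffice here. The larger one is needed in Appendix \ref{app:path}.

\emph{Step 3: combining the two.} Suppose \eqref{eq:design} holds. Fix $\phi$ and let $\bar q=\frac1n\sum_iq_i(\phi)$. If $\bar q\ge1/2$, then $u_{2n}(\phi)\le2\bar q$. Otherwise, at least $n/2$ indices satisfy $q_i(\phi)\le2\bar q<1$, and for each of them $\phi\phi^\dag\preceq(8\bar q/\gamma)M_i$. Summing over these indices and using \eqref{eq:design} gives $\|\phi\|^2_{\Sigma_{2n}^{-1}}\le160L\bar q/(n\gamma)$. In both cases, by the inequality of arithmetic and geometric means,
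\[
u_{2n}(\phi)\le2\bar q+\frac{80\beta^2L}{n\gamma}=2\bar q+80\gamma d.
\]
Taking expectations and using \eqref{eq:cover},
\[
2nU_{2n}\le\sum_{i\le n}\E[G_{n,i}]+8(\Lambda+Cd\sqrt L)\sqrt n+160\gamma dn+2n/T.
\]
Since $\gamma dn\le2\Lambda_0\sqrt n$, the lemma follows. \hfill$\square$

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:front}}\label{app:lower}
In the hard instances, jobs consume a resource that is earned by accepting complementary offers in equal numbers. The next lemma lets $K$ constraints detect an imbalance in many pairs of offers at once.

\begin{lemma}\label{lem:signs}
Let $p,l\ge1$ be integers with $K\ge64p2^l$, or let $p=l=1$ and $K\ge2$. There are $h_1,\dots,h_{pl}\in\{\pm1\}^K$ such that $\max_k(\sum_iv_ih_i)^{(k)}\ge\|v\|_1/(4\sqrt p)$ for all $v\in\mathbb R^{pl}$.
\end{lemma}
\begin{proof}
Surplus coordinates can be filled by repetition. For $p=l=1$, use $h_1=(1,-1)$. In general, draw $64p$ independent uniform vectors $a_s\in\{\pm1\}^p$. Khintchine's inequality gives $\E|\langle a_s,z\rangle|\ge\|z\|/\sqrt3$. By \eqref{eq:sym}, the largest shortfall of the sample mean over $\|z\|\le1$ has expectation at most $2\sqrt{p/(64p)}=1/4$. So for some realization,
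\[
\frac1{64p}\sum_s|\langle a_s,z\rangle|\ge\frac{\|z\|}4\ge\frac{\|z\|_1}{4\sqrt p}\qquad\forall z\in\mathbb R^p.
\]
Split $v$ into blocks $v^1,\dots,v^l\in\mathbb R^p$, and index the coordinates by $(s,\zeta)\in[64p]\times\{\pm1\}^l$. Define the $h_i$ so that coordinate $(s,\zeta)$ of $\sum_iv_ih_i$ is $\sum_j\zeta_j\langle a_s,v^j\rangle$. Maximizing over $\zeta$ and averaging over $s$ proves the claim.
\end{proof}

\noindent\textbf{Parameters.} If $K<128$, take $p=l=1$. Otherwise take
\[
p=\big\lfloor\min\{K/128,(48\delta)^{-2}\}\big\rfloor,\qquad l=\lfloor\log_2(K/(64p))\rfloor.
\]
Then Lemma \ref{lem:signs} applies, $48\delta\sqrt p\le1$, and
\begin{equation}\label{eq:param}
\delta\sqrt p\,l\ge C^{-1}\log(1+\delta\sqrt K).
\end{equation}
Indeed, if $K<128$ or the minimum is $K/128$, then $\sqrt p\ge\sqrt K/16$. In the remaining case, $\delta\sqrt p\ge1/68$ and $K/(64p)\ge36\delta^2K\ge2$, so $l\ge\log_2(6\delta\sqrt K)\ge\log(1+\delta\sqrt K)$. Set
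\[
N=pl,\qquad a=\frac1{8\sqrt p},\qquad b=6\delta\le a,\qquad q=\frac b{aN},\qquad\epsilon=\min\{1,(Tq)^{-1/2}\}.
\]

\noindent\textbf{Instances.} There is one instance for each $u\in\{0,1,2\}^N$. In every round the learner accepts or rejects. Rejecting has zero reward and zero cost. Accepting has the following noiseless outcomes.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Context&Weight&Reward&Cost\\\hline
job&$1$&$1$&$b\one$\\
offer $(i,+)$&$q(1+\epsilon)^{u_i}$&$0$&$(h_i-a\one)/2$\\
offer $(i,-)$&$q$&$0$&$(-h_i-a\one)/2$\\\hline
\end{tabular}
\end{center}
The probabilities are the weights divided by their sum $S_u$. Since $Nq\le1$, we have $1\le S_u\le6$.

Consider the policy that rejects jobs, accepts every offer $(i,-)$, and accepts $(i,+)$ with probability $(1+\epsilon)^{-u_i}$. Its expected cost is $-(b/S_u)\one\le-\delta\one$, so the instance has margin $\delta$. Accepting all jobs as well makes the expected cost zero. Hence $\OPT=1/S_u$, and $\mathcal R(T)$ is the expected number of rejected jobs.

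\noindent\textbf{Reduction to estimation.} Let $g_i$ and $g_i'$ be the expected numbers of rejected offers $(i,+)$ and $(i,-)$. Let $\mu_i=Tq((1+\epsilon)^{u_i}-1)/S_u$ be the expected surplus of offers $(i,+)$. The expected total cost is
\[
-b\mathcal R(T)\one+\frac12\sum_i\big[(\mu_i-g_i+g_i')h_i+a(g_i-\mu_i+g_i')\one\big].
\]
By Lemma \ref{lem:signs} and $g_i'\ge0$,
\begin{equation}\label{eq:sep}
\mathcal V(T)+b\mathcal R(T)\ge\frac a2\sum_i\big(2|\mu_i-g_i+g_i'|+g_i-\mu_i+g_i'\big)\ge\frac a2\sum_i|g_i-\mu_i|.
\end{equation}
So the number of rejections must be a nearly unbiased estimate of $\mu_i$. We show that no nonnegative statistic can be.

\noindent\textbf{A three-point argument.} Fix $i$ and all other coordinates of $u$. For $j=0,1,2$, let $g(j)$, $\mu(j)$ and $S(j)$ be the values of $g_i$, $\mu_i$ and $S_u$ when $u_i=j$. Let $P_j$ be the corresponding probability mass function of the context sequence. We have $S(j)=S'+q(1+\epsilon)^j$, where $S'\ge1$ does not depend on $j$. Thus $S(0)S(2)-S(1)^2=S'q\epsilon^2$, and pointwise
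\[
P_1^2=\Big(\frac{S(0)S(2)}{S(1)^2}\Big)^TP_0P_2\le(1+q\epsilon^2)^TP_0P_2\le e\,P_0P_2.
\]
Given the context sequence, the expected number of rejected offers $(i,+)$ is nonnegative and does not depend on $j$. The Cauchy--Schwarz inequality therefore gives $g(1)^2\le e\,g(0)g(2)$.

On the other hand, $\mu(0)=0$, $\mu(1)\ge Tq\epsilon/6$ and $\mu(2)\le3\mu(1)$. If $|g(j)-\mu(j)|\le\mu(1)/12$ held for all three $j$, we would get $121\le37e$, which is false. So the average of the three errors is at least $Tq\epsilon/216$. Averaging \eqref{eq:sep} over $u$, we find an instance with
\[
\mathcal V(T)+b\mathcal R(T)\ge\frac{aNTq\epsilon}{432}=\frac1{432}\min\big\{bT,\sqrt{TabN}\big\}.
\]
Since $abN=\frac34\delta\sqrt p\,l$, Theorem \ref{thm:lower} follows from \eqref{eq:param}. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:front}.} Let $C_2\ge1$ be the constant in Theorem \ref{thm:lower} and let $C_3=8C_2^2$. Assume $V\le\sqrt T/(48C_3)$, and take
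\[
\delta=C_3\frac VT\max\{1,V/\sqrt K\}\le\frac1{48}.
\]
Then $\delta T\ge2C_2V$. Also $\log(1+\delta\sqrt K)\ge\log(1+C_3V^2/T)\ge C_3V^2/(2T)$. So the lower bound in Theorem \ref{thm:lower} is at least $2V$. Hence $\mathcal R(T)\ge V/(6\delta)=\min\{T,\sqrt K\,T/V\}/(6C_3)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:path}}\label{app:path}
\noindent\textbf{The filter.} Let $L'=\log(8KT^2)$. In epoch $n$, set
\[
v=\sigma\sqrt n,\qquad\nu=\frac{v^2}{16L'},\qquad\rho=\frac{32L'\sqrt K}{v},\qquad\text{so that }\rho\nu=2\sqrt K\,v.
\]
If $\rho>1/4$, the epoch is \emph{idle}, and the safe action is played throughout. Otherwise $v\ge128$ and $\nu\ge1024KL'$, and we treat $A_i$ as a proposal. Start with $Q_0=0$, and in step $i$ let $Y_i=W_{A_i}(Z_i)-W(x^i)$.
\begin{itemize}[leftmargin=*]
\item If $\|Q_{i-1}\|_\infty>v$ or $|\langle Q_{i-1},Y_i\rangle|>\rho\nu$, \emph{abort}: play the safe action from this step to the end of the epoch.
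\item Otherwise, let $p_i=\rho+\langle Q_{i-1},Y_i\rangle/\nu\in[0,2\rho]$. With probability $p_i$, play the safe action and set $Q_i=Q_{i-1}$. With probability $1-p_i$, play $A_i$ and set $Q_i=Q_{i-1}+Y_i$.
\end{itemize}
The proposals of an epoch do not depend on its filter, so we may define them for all $i\le n$, and Lemma \ref{lem:exch} applies to them. In particular, $\E[Y_i\mid\mathcal G_i]=0$. Also $\|Y_i\|\le2\sqrt K$.

\noindent\textbf{Violation.} We always have $\|Q_i\|_\infty\le v+2$. The cost accumulated within the epoch is thus at most $v+2+\sum_i\sigma/\sqrt i\le4v$ in each coordinate. Summing over epochs gives $14\sigma\sqrt\tau$.

\noindent\textbf{Aborts are rare.} Before an abort, let $\xi_i$ be $p_i$ minus the indicator that $A_i$ is replaced. From the abort on, let $\xi_i=0$. Define $\tilde Q_0=0$ and
\[
\tilde Q_i=(I-Y_iY_i^\dag/\nu)\tilde Q_{i-1}+(1-\rho+\xi_i)Y_i.
\]
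Then $\tilde Q_i=Q_i$ until an abort. We unroll this recursion backward in time, which is the direction in which the $Y_i$ are martingale differences.

Fix $t<n$ and a $\mathcal G_t$-measurable vector $z_t$ with $\|z_t\|\le1$. For $i\le t$, put $z_{i-1}=(I-Y_iY_i^\dag/\nu)z_i$ and $a_i=\langle z_i,Y_i\rangle$. Then
\[
\langle z_t,\tilde Q_t\rangle=(1-\rho)\sum_{i\le t}a_i+\sum_{i\le t}\xi_ia_i.
\]
Since $\|Y_i\|^2\le\nu$, we have $\|z_{i-1}\|^2\le\|z_i\|^2-a_i^2/\nu$. Hence $\sum_ia_i^2\le\nu$ and $|a_i|\le2\sqrt K$ on every sample path.

The vector $z_i$ is $\mathcal G_i$-measurable, so $\E[a_i\mid\mathcal G_i]=0$. Let $\chi=\pm\sqrt{L'/\nu}$, so that $|\chi a_i|\le1/2$. Using $1+y\ge e^{y-y^2}$ for $|y|\le1/2$,
\[
\E\exp\Big(\chi\sum_ia_i-L'\Big)\le\E\prod_i(1+\chi a_i)=1.
\]
Thus $|\sum_ia_i|\le2\sqrt{\nu L'}=v/2$, except with probability $2e^{-L'}$.

Given all observations and proposals of the epoch, the $a_i$ are fixed and the $\xi_i$ are forward martingale differences bounded by $1$. By Azuma's inequality, $|\sum_i\xi_ia_i|\le v/2$, except with probability $2e^{-L'}$.

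Now take $z_t$ to be each of the $K$ coordinate vectors and $Y_{t+1}/(2\sqrt K)$. The last choice is allowed because $Y_{t+1}$ is $\mathcal G_t$-measurable. A union bound shows that the epoch aborts with probability at most $4(K+1)ne^{-L'}\le1/T$.

\noindent\textbf{Regret.} In a non-idle epoch, replacements lose at most $2\rho n+1$ in expected reward. The only other change to the proof of Theorem \ref{thm:main} is in \eqref{eq:design}, since replaced proposals give no data.

Let $b_i$ indicate that $A_i$ is played, and set $b_i=1$ from an abort on. Given the observations, the proposals and the earlier coin flips, $b_i$ has mean at least $1/2$. Applying \eqref{eq:chernoff} to $b_iX_i$ in forward order gives $\sum_iX_i\preceq4\sum_ib_iX_i+4\log(dT)I$. Combined with Step 2 of Appendix \ref{app:explore}, this gives
\[
\sum_iM_i\preceq8\sum_ib_iX_i+(1+10\log(dT))I.
\]
So \eqref{eq:design} holds with probability at least $1-3/T$, and Lemma \ref{lem:explore} remains valid for non-idle epochs.

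For an idle epoch, its own regret and the term $2nU_{2n}$ add up to at most $3n\le12\rho n$. Finally, $\rho n=32L'\sqrt{Kn}/\sigma$, and summing over epochs completes the proof. \hfill$\square$

\section{Proof of Proposition \ref{prop:nec}}\label{app:nec}
A strictly feasible policy stays feasible if it plays $j_1$ at $z_1$ with a small extra probability. So $\OPT>0$ under $P$.

By the minimax theorem, the best margin of a law $P'$ on $\mathcal Z$ is
\[
\delta(P')=\min_{\lambda\ge0,\ \|\lambda\|_1=1}\E_{P'}\big[-\min_j\langle\lambda,W_j(Z)\rangle\big].
\]
This function is continuous. It is positive at $P$ and negative at the point mass on $z_0$. Let $P_0$ be its first zero on the segment from $P$ to that point mass. Then $P$ is absolutely continuous with respect to $P_0$. The learner's expected total cost is a polynomial in the law, so by continuity it is nonpositive under $P_0$.

Let $\lambda$ attain $\delta(P_0)=0$. Then
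\[
\E_{P_0}\sum_{t\le T}\Big(\langle\lambda,W_{A(t)}(Z(t))\rangle-\min_j\langle\lambda,W_j(Z(t))\rangle\Big)\le0.
\]
Every summand is nonnegative, and it is positive when $(Z(t),A(t))=(z_1,j_1)$. So this pair almost surely never occurs under $P_0$, and hence never under $P$. \hfill$\square$

\end{document}
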